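# Optimal fast rate of generalization error of graph embedding in Euclidean and hyperbolic space

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki et al. (2023) proved that embedding $n$ vertices from $S$ labeled pairs has excess hinge risk $O(n^2/S)$ under low noise, and suggested that the geometry of the space could give a better bound. We show that in high-dimensional Euclidean and hyperbolic space the optimal rate is
$$\min\{\sqrt{n/S},\ n^{3/2}/S\}.$$
For margins below an explicit constant, the lower bound holds for every algorithm that returns an embedding, even with noiseless labels. In contrast, rescaling the predicted score allows $O(n\log^2 n/S)$. For empirical risk minimization in high dimension, the existing bound improves by exactly $\sqrt n$, for every fixed margin and every positive noise exponent. Finally, if the algorithm may change the distance threshold $\theta$, the two geometries separate. Up to logarithms, the Euclidean rate drops to $n/S$, while the hyperbolic rate is $n\min\{e^{\theta},\sqrt n\}/S$ for $S\ge n^2$.

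## 1. Introduction

Graph embedding places the vertices of a graph in a metric space so that adjacent vertices are close and other pairs are distant. The positions are fitted to a sample of pairs, so we need to know how well they fit new pairs. Suzuki et al. (2021) gave a bound for hyperbolic space that is exponential in the radius. Suzuki et al. (2023) made the dependence polynomial and obtained the first fast rate. For the hinge loss and a fixed radius, the worst-case order of their bound is
$$\min\Big\{\frac n{\sqrt S},\ \Big(\frac{n^2}{S}\Big)^{1/(2-\beta)}\Big\},\tag{1}$$
where $\beta$ measures the noise and $\beta=1$ is the most favorable case.

Two observations suggest that $n^2$ could be replaced by roughly $n$.

- The proof of (1) treats the $\binom n2$ distances as unrelated parameters, as its authors point out.
- By dimension reduction, $O(n\log^2n)$ bits describe all the predictions of an embedding to constant accuracy, in any dimension.

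We show that the answer is instead $n^{3/2}$. Our contributions are as follows.

- **A lower bound for all embedding algorithms.** In high dimension, no such algorithm beats $\min\{\sqrt{n/S},n^{3/2}/S\}$. Thus the fast rate cannot begin until the sample size is comparable to the number of pairs.
- **The exact rate of empirical risk minimization.** In high dimension it is (1) divided by $\sqrt n$, with no logarithmic gap.
- **A separation of the two geometries.** With an adjustable threshold, the optimal hyperbolic rate grows exponentially with the threshold of the true embedding, until it saturates.

Section 2 fixes the setting, and Sections 3 and 4 state the results. Section 5 presents the core lemmas. Sections 6 and 7 discuss earlier work and open questions. The appendices contain the proofs.

## 2. Preliminaries

**Notation.** The vertex set is $V$, with $n=|V|\ge4$. The data size is $S\ge n$. We write $P\phi$ for an expectation and $P_S\phi$ for a sample mean.

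### 2.1 Representation space

Let $W$ be a closed ball of radius $R$ in $\mathbb E^D$ or $\mathbb H^D$ (curvature $-1$), where $D\ge2$. Fix a margin $\gamma>0$ and a threshold $\theta$ with $2\gamma\le\theta\le R$. Put $a=\theta-\gamma$ and $b=\theta+\gamma$. Define
$$g(r)=r^2\ \text{ (Euclidean)},\qquad g(r)=2(\cosh r-1)\ \text{ (hyperbolic)}.$$
Both functions are increasing, convex and log-concave, with $(\log g)'(r)=2/r$ and $\coth(r/2)$ respectively. For an embedding $w$,
$$g(d(w_u,w_v))=\frac{|p_u-p_v|^2}{h_uh_v}.\tag{2}$$
In the Euclidean case $p_v=w_v$ and $h_v=1$. In the hyperbolic case $p_v$ is the point in the upper half-space model and $h_v$ is its height. Taking all heights equal to one gives:

**(H)** Points $p_v\in\mathbb R^{D-1}$ with $|p_v|^2\le g(\theta)$ can be placed in $W$ so that $g(d(w_u,w_v))=|p_u-p_v|^2$.

### 2.2 Data and risks

The data are $S$ independent draws $(x,y)\sim P$, where $x$ is a pair of vertices and $y=+1$ means dissimilar, $y=-1$ similar. The clipped hypothesis is
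$$f_{w,\theta}(\{u,v\})=\operatorname{clip}_{[-1,1]}\frac{d(w_u,w_v)-\theta}{\gamma},\qquad \mathcal F=\{f_{w,\theta}\mid w:V\to W\}.$$
This is the model of Suzuki et al. (2023) with distance transform $r\mapsto r/\gamma$. The hinge loss is $1-yf(x)$. A *clipped empirical risk minimizer* (CERM) minimizes its sample mean over $\mathcal F$.

Let $\eta(x)=\mathbb E[y\mid x]$, $y^*=\operatorname{sign}\eta$ and $\ell_f=1-y^*f\in[0,2]$. The excess over the Bayes risk is
$$\mathcal E(f)=P(|\eta|\,\ell_f).$$

For $q\in(0,\infty]$ and $\xi\in(0,1]$, let $\mathcal P_{q,\xi}$ consist of the distributions for which some $f^*\in\mathcal F$ equals $y^*$ almost surely and
$$P(|\eta|<\tau)\le(\tau/\xi)^q\qquad(0<\tau<\xi).$$
For $q=\infty$ this means $|\eta|\ge\xi$. Put $\beta=q/(q+1)$, with $\beta=1$ for $q=\infty$. These are the hypotheses under which (1) was obtained. Let $\mathcal P_0$ be the noiseless subclass, where some $f^*\in\mathcal F$ has zero risk.

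**Constants.** The positive constants $c,C$ may depend on $\theta/\gamma$ in the Euclidean case and on $\gamma$ in the hyperbolic case. In statements about $\mathcal P_{q,\xi}$ they may also depend on $q,\xi$. They never depend on $n,S,D,R$, nor on $\theta$ in the hyperbolic case.

## 3. Optimal rate of generalization error in representation learning

Define
$$K=\min\{D,\ n,\ S/n\},\qquad L=\log\Big(2+\frac{\min\{n,S/n\}}K\Big).$$

**Assumption A.** The margin is small enough that $\Lambda:=g(b)/g(a)\le5/4$.

**Theorem 1 (all embedding algorithms).** *Suppose Assumption A holds. Consider any randomized algorithm that returns an embedding $\hat w$ in a space of the same curvature as $W$, with unrestricted dimension and radius. Then*
$$\sup_{P\in\mathcal P_0}\mathbb E\,\mathcal E(f_{\hat w,\theta})\ \ge\ c\,\frac{n\sqrt K}{S}.$$

The next theorem does not need Assumption A.

**Theorem 2 (empirical risk minimization).** *Let*
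$$r_\beta=\frac1{\sqrt K}\Big(\frac{nK}S\Big)^{1/(2-\beta)}.$$

*(i) Every CERM $\hat f$ satisfies $\mathbb E\,\mathcal E(\hat f)\le Cr_\beta L^2$ for all $P\in\mathcal P_{q,\xi}$.*

*(ii) Suppose $K\ge C$. If $q=\infty$, suppose also that $\xi$ is below a sufficiently small constant. Then there is $P\in\mathcal P_{q,\xi}$ on which every CERM has $\mathbb E\,\mathcal E(\hat f)\ge cr_\beta$.*

**Remark.**

(a) We have $r_1=n\sqrt K/S$, and $L=\log3$ when $D\ge\min\{n,S/n\}$. In that range, under Assumption A, the optimal rate of embedding algorithms on $\mathcal P_0$ and on $\mathcal P_{\infty,\xi}$ is $\min\{\sqrt{n/S},n^{3/2}/S\}$ up to constants.

(b) In the same range, $\sqrt n\,r_\beta$ equals (1) for every $\beta$ and $S$.

(c) In lower dimension the rate in (a) becomes $n\sqrt D/S$, up to $L^2$. This lies between the number $n$ of vertices and the number $nD$ of parameters, each divided by $S$.

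## 4. Examples

### 4.1 Models satisfying Assumption A

The assumption holds in Euclidean space if $\theta\ge18\gamma$. Since $\log\Lambda\le2\gamma\coth(a/2)$ in hyperbolic space, it holds there if $\gamma\le0.1$ and $\theta\ge4$.

Suzuki et al. (2023) also use the score $d^2-\theta_0^2$. It has margin endpoints $a=\sqrt{\theta_0^2-1}$ and $b=\sqrt{\theta_0^2+1}$. Its clipped loss vanishes exactly when ours does with these endpoints, and is always at least half of ours. Hence Theorem 1 applies to that score in both geometries for every $\theta_0\ge5$.

### 4.2 Adjustable threshold: Euclidean vs hyperbolic

Now allow the algorithm to return a threshold $\hat\theta>0$ along with an embedding of any dimension and radius. The margin and the curvature stay fixed. Define
$$\mathfrak M=\inf_{(\hat w,\hat\theta)}\ \sup_{P\in\mathcal P_{\infty,\xi}}\mathbb E\,\mathcal E(f_{\hat w,\hat\theta}).$$

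**Theorem 3.** *Under Assumption A,*
$$c\,\frac{n\sqrt{K'}}S\le\mathfrak M\le C\,\frac{n\sqrt{K'}\log^2n}S,\qquad K'=\begin{cases}1&\text{(Euclidean)},\\ \min\{K,e^{2\theta}\}&\text{(hyperbolic)}.\end{cases}$$
*The lower bound already holds on $\mathcal P_0$. The Euclidean constant $C$ is $O((\theta/\gamma)^2)$.*

**Remark.**

(a) Take $R=\theta$ and $e^{2R}\le K$. Then the optimal hyperbolic rate is $ne^R/S$ up to $\log^2n$, whereas the Euclidean rate grows at most polynomially in $R$.

(b) Once $\theta\ge\frac12\log n$, adjusting the threshold gains at most logarithmic factors in hyperbolic space.

(c) The Euclidean algorithm doubles all distances. The same proof gives $O(n\log^2n/S)$ in hyperbolic space if the algorithm may double the score, or equivalently return an embedding in curvature $-1/4$. Adjusting the curvature can therefore gain a factor $\sqrt n/\log^2n$ that adjusting the radius, dimension and threshold cannot.

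## 5. Core evaluation: a nearly realizable graph

### 5.1 Lower bound

We construct distance constraints that barely fail to be realizable, but become realizable when certain random constraints are dropped.

For a graph $G$ with at least one edge, let
$$t(G)=\max_{|z_v|=1}\ \min_{uv\in E(G)}-\langle z_u,z_v\rangle,$$
where the vectors have any dimension. The number $1+1/t(G)$ is the vector chromatic number of Karger, Motwani and Sudan (1998). Gram matrices of unit vectors form a compact convex set. By the minimax theorem, there is a distribution $\mu$ on $E(G)$ with
$$\mathbb E_\mu\langle z_u,z_v\rangle\ge-t(G)\quad\text{for all unit vectors }(z_v).\tag{3}$$
Let $\pi$ be the law of a uniformly chosen endpoint of a $\mu$-random edge.

For a graph $T$, form $T^+$ by adding two *twin* vertices, adjacent to each other and to all of $T$.

**Lemma 4 (tuning).** *Let $0<t_0\le t_1\le1/4$ and $0<\delta\le1$. There is a graph $T$ on $M\le C(t_0)/\delta$ vertices with $t_1-\delta\le t(T^+)\le t_1$.*

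Fix such a $T$, put $t=t(T^+)$, and take $\mu,\pi$ for $T^+$. A *block* consists of a left and a right copy of $T^+$. Edges within a copy are *struts*, labeled dissimilar. All pairs across the copies are *cables*, labeled similar. Let $\Gamma$ be the equal mixture of $\mu$ on the left, $\mu$ on the right, and $\pi\times\pi$ on the cables.

**Lemma 5 (obstruction).** *Embed a block in any Euclidean or hyperbolic space, and let $Q(u,v)$ be a positive constant times $g(d(w_u,w_v))$. Suppose $\Lambda'\in[1,2]$ and a function $\ell\ge0$ satisfy*
$$Q\le1+\ell\ \text{ on cables with }\ell\le\tfrac12,\qquad Q\ge\Lambda'(1-\ell)\ \text{ on struts}.\tag{4}$$
*Then $\Gamma\ell\ge(\Lambda'-1-t)/12000$.*

The lemma puts no restriction on a cable with $\ell>1/2$. This is necessary because the loss is clipped.

Next, attach twins $u_k^\pm$ ($k\le n'$) to one copy of $T$, and twins $v_i^\pm$ ($i\le N$) to another. Each $(k,i)$ determines a block. Given $\sigma\in\{\pm1\}^{n'\times N}$, call the cables $\{u_k^s,v_i^{s'}\}$ with $ss'\ne\sigma_{ki}$ *dropped*.

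**Lemma 6 (realization).** *For every $\sigma$, these vertices can be placed in $\mathbb R^{2M+N+2}$ so that squared norms are at most $1+t$, struts have squared length at least $2(1+t)$, and undropped cables have squared length at most $2-t^3/\sqrt N$.*

### 5.2 Upper bound

For a class of functions on a set of pairs, let $H_j$ be the logarithm of its covering number in the supremum norm at radius $2^{-j}$. Centers need not belong to the class.

**Lemma 7 (entropy).** *Let $m\ge n$. On any set of at most $m$ pairs, $\mathcal F$ satisfies*
$$H_j\le C\sum_{i=1}^j m_i\log^2(2+m/m_i),\qquad m_i=\min\{n4^i,nD,m\}.$$

Let $\phi_f(x,y)=y\,y^*(x)\ell_f(x)$. This is the loss of $f$ minus that of $y^*$, so $P\phi_f=\mathcal E(f)$.

**Lemma 8 (local complexity).** *Let $\kappa\ge1$ and $J=\frac12\log_2\kappa$. Suppose that, on every possible sample, a class of $[-1,1]$-valued functions satisfies*
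$$H_j\le A\min\{4^j,\kappa\}(1+|j-J|)^2\qquad(j\ge1).\tag{5}$$
*For $\beta,\lambda\in(0,1]$ put $\lambda_j=\frac\lambda{8}2^{-(1-\beta/2)|j-J|}$, so that $\sum_j\lambda_j\le\lambda$. Then*
$$\mathbb E\sup_f\Big[(P-P_S)\phi_f-\sum_{j\ge1}\lambda_jP\min\{\ell_f,2^{2-j}\}\Big]\le C_\beta\frac{A\sqrt\kappa}{\lambda S}.$$
*In particular,*
$$\mathbb E\sup_f\big[(P-P_S)\phi_f-\lambda P\ell_f\big]\le C\frac{A\sqrt\kappa}{\lambda S}.\tag{6}$$

## 6. Related work and comparison

The closest result is that of Suzuki et al. (2023). We compare with its worst-case form (1), although their theorem also adapts to the distribution of pairs. Their Euclidean estimate of $\max_f\sum_xf(x)^2$ is stated as linear in $n$. A constant embedding already makes this sum of order $n^2$, so we use (1) in both geometries.

For Euclidean triplet comparisons, Alon et al. (2024) showed that the VC dimension is $\Theta(n\min\{D,n\})$. Arvanitakis et al. (2026) proved that with relative margin $\alpha$ it is $O(n/\alpha^2)$, with a matching lower bound. They note that an improper predictor might be needed. At fixed margin, such shattering arguments give lower bounds only linear in $n$. Theorem 1 shows that, for pair labels and the hinge loss, returning an embedding costs a further polynomial factor. The minimax rates of Rawal and Vishwanath (2026) concern a different problem, regularized prediction on hierarchical data.

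Several of our ingredients are known.

- Srebro, Sridharan and Tewari (2010) showed that nonsmooth losses can have slow rates without noise. Hiding $N$ signs in a unit vector is the standard device in such bounds. Here the labels do not depend on the hidden signs.
- Certificates for systems of cables and struts go back to Connelly (1982).
- Lemma 4 starts from locally 3-colorable random graphs, as in Erdős (1962).
- Lemma 7 combines sign-pattern counting, as in Alon et al. (2024), with projection in half-space coordinates, as in Benjamini and Makarychev (2009). Indyk and Wagner (2022) give optimal encodings of all Euclidean distances.
- Lemma 8 uses the offset method of Liang, Rakhlin and Sridharan (2015).
- Fact (H) and the map in Appendix F appear in Bläsius, Großkreutz and von der Heydt (2026).

## 7. Discussion on proof and future work

The exponent $3/2$ comes from a count. There are about $nN$ hidden signs, and each unobserved sign forces a loss of order $N^{-1/2}$ in its block. Giving each block probability about $1/S$ yields risk $n\sqrt N/S$, and $N$ can be of order $K$.

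All the hard distributions use the same labels and differ only in which pairs are sampled. The lower bound therefore measures the difficulty of achieving the margin under an unknown distribution of pairs. It is not a lower bound on misclassification.

Two questions remain open. The first is the exact power of $L$ in low dimension. The second is whether Theorem 1 holds without Assumption A. In particular, for $\gamma=1$ in curvature $-1$, we prove the lower bound $n\sqrt K/S$ only for CERM with noisy labels.

## Appendix A. Proofs of Lemmas 4 and 6

**Proof of Lemma 4.** We first find, for every large $M$, a graph $T_0$ on $M$ vertices such that $t(T_0)\le t_0$ and every subgraph with at most $c_0M$ edges is 3-colorable. Here $c_0>0$ depends only on $t_0$.

Draw $\Delta M$ independent uniform ordered pairs of distinct vertices as edges. Let $\hat U$ be their empirical law and $U$ the uniform law. By Hoeffding's inequality and a union bound,
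$$\max_{s,s'\in\{\pm1\}^M}|(\hat U-U)(s_us'_v)|\le3/\sqrt\Delta$$
except with probability $2\cdot4^Me^{-9M/2}<1/4$. Grothendieck's inequality says that replacing products of signs by inner products of unit vectors increases such a maximum by a factor less than 2. Since $U\langle z_u,z_v\rangle\ge-1/(M-1)$, we get
$$t(T_0)\le\frac1{M-1}+\frac6{\sqrt\Delta}\le t_0$$
for a suitable integer $\Delta$ and all large $M$.

A graph that is not 3-colorable contains a subgraph of minimum degree at least 3. For $k\le c_0M$ and $c_0$ small, the probability that some $k$ vertices span at least $j=\lceil3k/2\rceil$ drawn pairs is at most
$$\binom Mk\binom{\Delta M}j(k/M)^{2j}\le\big(e^{5/2}\Delta^{3/2}\sqrt{k/M}\big)^k\le4^{-k}.$$
These probabilities sum to at most $1/3$. Hence $T_0$ exists.

Choose $M\le C(t_0)/\delta$ large enough for this construction and with $2/(c_0M)\le\delta$. Start from $T=T_0$, for which $t(T^+)\le t_0\le t_1$.

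Suppose $t=t(T^+)<t_1-\delta$, and take $\mu$ as in (3). More than $c_0M$ edges of $T$ have positive weight. Otherwise the support of $\mu$ would be 5-colorable, and a regular simplex would give $\mathbb E_\mu\langle z_u,z_v\rangle=-1/4<-t$.

Delete an edge of $T$ of weight $\omega\le1/(c_0M)$, and let $t'$ be the new value. Applying (3) to the new optimal vectors gives $-t\le-(1-\omega)t'+\omega$. Therefore $t'\le t+2\omega\le t_1$. Repeat this step. There are finitely many edges, so the process ends with a value in $[t_1-\delta,t_1]$. ∎

**Proof of Lemma 6.** Put
$$\omega=\sqrt{\frac{1-t}2},\qquad\rho=\sqrt{\frac{1+t}2},\qquad\alpha=\frac t\omega,\qquad s=\frac t{2\sqrt N}.$$
Then $2t^2\le\alpha^2\le1/6$.

Take optimal unit vectors for $T^+$. The midpoint of the twins has norm at most $\omega$ and inner product at most $-t$ with each vector of $T$. So each vector of $T$ has a component at least $\alpha$ in the direction opposite to the midpoint. Project out this direction, and then pad with mutually orthogonal components. This gives vectors $\zeta_z$, $z\in T$, spanning at most $M$ dimensions, with
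$$|\zeta_z|^2=1-\alpha^2,\qquad\langle\zeta_z,\zeta_{z'}\rangle\le-t-\alpha^2\ \text{ on edges}.$$

Use four mutually orthogonal spaces: one containing the $\zeta_z$, one containing a copy $\zeta'_z$, the space $\mathbb R^N$ with standard basis $\mathbf e_i$, and a plane containing unit vectors $\mathbf o,\mathbf o'$ with $\langle\mathbf o,\mathbf o'\rangle=-s$. Write $\sigma_k$ for the $k$th row of $\sigma$, and place
$$\begin{aligned}
\text{left:}\quad &z\mapsto\alpha(1-s)\mathbf o+\zeta_z,& u_k^\pm&\mapsto-(\omega+\alpha s)\mathbf o\pm\rho\,\sigma_k/\sqrt N,\\
\text{right:}\quad &z\mapsto\alpha(1-s)\mathbf o'+\zeta'_z,& v_i^\pm&\mapsto-(\omega+\alpha s)\mathbf o'\pm\rho\,\mathbf e_i.
\end{aligned}$$

Since $(\omega+\alpha s)^2\le\omega^2+s$, squared norms are at most $1+s\le1+t$. Struts inside $T$ have squared length at least $2(1+t)$. The other struts have squared length $4\rho^2$ or $(\alpha+\omega)^2+1-\alpha^2+\rho^2$, and both equal $2(1+t)$.

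The undropped cables containing zero, one and two twin vertices have squared lengths, respectively,
$$\begin{aligned}
2\alpha^2(1-s)^2(1+s)+2(1-\alpha^2)&\le2-2\alpha^2s,\\
2-2\alpha^2s+2ts^2+2\alpha^2s^3&\le2-\alpha^2s,\\
2(\omega+\alpha s)^2(1+s)+2\rho^2(1-N^{-1/2})&\le2+4s-(1+t)/\sqrt N.
\end{aligned}$$
Each is at most $2-t^3/\sqrt N$. ∎

## Appendix B. Proof of Lemma 5

Put $\varepsilon=3\Gamma\ell$, which bounds the mean of $\ell$ under each component of $\Gamma$. We may assume $\varepsilon\le1/200$, since otherwise the claim is immediate.

**Step 1: null vectors.** Let $B(X,Y)=X_0Y_0-\sum_{i\ge1}X_iY_i$. By (2), a common positive multiple of the vectors
$$X_v=h_v^{-1}\big(|p_v|^2+1,\ |p_v|^2-1,\ 2p_v\big)$$
satisfies $B(X_u,X_v)=Q(u,v)$. These are future null vectors. In any time-oriented Lorentz frame they have the form $X_v=s_v(1,z_v)$, with $s_v\ge0$ and $|z_v|=1$. Thus
$$Q(u,v)=s_us_v(1-\langle z_u,z_v\rangle)=\tfrac12s_us_v|z_u-z_v|^2.$$
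Consequently $[uv]:=\sqrt{Q(u,v)}$ inherits Ptolemy's inequality:
$$[uv][v_1v_2]\le[uv_1][vv_2]+[uv_2][vv_1].$$

**Step 2: controlling clipped cables.** Call a cable or strut *sound* if $\ell\le1/2$. A sound cable has $Q\le3/2$, and a sound strut has $Q\ge1/2$. Call a vertex *good* if its unsound cables lead to a set of $\pi$-measure at most $1/10$. By Markov's inequality, on each side the bad vertices have measure at most $20\varepsilon\le1/10$, and the unsound struts have measure at most $1/100$.

Let $u,u'$ be good vertices on the same side. By a union bound, the other side has a sound strut whose four cables to $u,u'$ are sound. Ptolemy's inequality gives $[uu']\le3\sqrt2$.

Now let $u,v$ be good vertices on opposite sides. On the side of $v$, another union bound gives a sound strut with good endpoints, both joined to $u$ by sound cables. Then $[uv]/\sqrt2\le2\sqrt{3/2}\cdot3\sqrt2$, so $Q(u,v)\le216$.

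Replace $X_v$ by zero at every bad vertex, and redefine $Q$ accordingly. Now
$$Q\le1+432\,\ell\ \text{ on all cables},\qquad\mathbb E_\mu\sqrt Q\ge\sqrt{\Lambda'}(1-41\varepsilon)\ \text{ on each side}.\tag{7}$$

**Step 3: one side.** Among probability measures $\nu\le2\pi$ on one side, maximize $F=B(Z,Z)$, where $Z=\mathbb E_\nu X_v$. By (7), the choice $\nu=\pi$ shows that $F>0$. Choose a frame in which $Z=(\sqrt F,0)$. First-order optimality gives $\mathbb E_{\tilde\nu}s_v\le\sqrt F$ for every probability measure $\tilde\nu\le2\pi$.

Let $\tau$ be a median of $s_v$ under $\pi$. Take $\tilde\nu$ with density 2 above $\tau$ and density 0 below $\tau$, and put the remaining mass on $\{s_v=\tau\}$. This gives
$$\tau+2\,\mathbb E_\pi(s_v-\tau)_+\le\sqrt F.$$
We have $\sqrt{s_us_v}\le\tau+\frac12(s_u-\tau)_++\frac12(s_v-\tau)_+$. Using (3), Jensen's inequality and $1-\langle z_u,z_v\rangle\le2$, we obtain
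$$\mathbb E_\mu\sqrt Q\le\tau\sqrt{1+t}+\sqrt2\,\mathbb E_\pi(s_v-\tau)_+\le\sqrt{(1+t)F}.\tag{8}$$

**Step 4: both sides.** Let $\nu',Z',F'$ be the same objects for the other side. In the frame of Step 3, $Z'_0\ge\sqrt{F'}$. Therefore
$$\sqrt{FF'}\le B(Z,Z')=\mathbb E_{\nu\times\nu'}Q\le1+1728\,\varepsilon.$$
Together with (7) and (8), this gives $\Lambda'(1-41\varepsilon)^2\le(1+t)(1+1728\varepsilon)$. Hence $\Lambda'-1-t\le4000\varepsilon$. ∎

## Appendix C. Proof of Theorem 1

**A basic bound.** Take $\lfloor n/2\rfloor-1$ disjoint pairs, each with probability $1/(2S)$ and an independent uniform label fixed in advance. Put the remaining probability on one further similar pair. Every labeling is realizable using distances $0$ and $b$. Each of the randomly labeled pairs is unseen with probability at least $1/2$, and then its expected loss is 1. So every predictor has worst-case risk at least $cn/S$. We may therefore assume that $K$ exceeds a large constant.

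**Parameters.** Let $t_*=\Lambda-1\le1/4$. It is at least $4\gamma/\theta$ in the Euclidean case and at least $2\gamma$ in the hyperbolic case. For a small constant $c_1$, put
$$n'=\lfloor n/4\rfloor,\qquad N=\lfloor c_1K\rfloor,\qquad\delta=\frac{t_*^3}{32\sqrt N}.$$
Lemma 4 gives $T$ with $M\le C\sqrt N$ and $t_*-2\delta\le t\le t_*-\delta$. For large $K$ we have $2M+N+3\le D$ and $2M+2n'+2N+2\le n$. Reserve two vertices as a dummy similar pair.

**Realizability.** Since $t\ge t_*/2$, we have $t^3/(2\sqrt N)\ge2\delta$. Hence
$$\frac{2(1+t)}{2-t^3/\sqrt N}\ge1+t+2\delta\ge\Lambda.$$
Multiply the squared lengths in Lemma 6 by $g(b)/(2(1+t))$, and put all remaining vertices at the origin. Squared norms are then at most $g(b)/2\le g(\theta)$. By (H), for each $\sigma$ some embedding in $W$ has zero loss on the struts, the undropped cables and the dummy pair.

**Loss in a block.** Take any embedding, and let $\ell$ be its clipped loss on struts and cables. On a cable with $\ell\le1/2$, convexity gives
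$$g(d)\le g(a+\gamma\ell)\le g(a)(1+\ell).$$
On a strut with $\ell<1$, log-concavity gives
$$g(d)\ge g(b-\gamma\ell)\ge g(b)\Lambda^{-\ell/2}\ge g(b)(1-\ell).$$
Thus (4) holds with $Q=g(d)/g(a)$ and $\Lambda'=\Lambda$. Writing $\Gamma_{ki}$ for the distribution of block $(k,i)$, Lemma 5 yields
$$\Gamma_{ki}\,\ell\ge c\delta\qquad\text{for every embedding and every block}.\tag{9}$$

**The distributions.** Let $p=n'N/(2S)\le1$. Define $P_\sigma$ as follows. With probability $p$, select a uniform block and draw a pair from its distribution. If that pair is not dropped, output it with its label. In all other cases, output the dummy pair. Then $P_\sigma\in\mathcal P_0$.

Choose $\sigma$ uniformly. A given block $(k,i)$ is never selected in the $S$ draws with probability at least $1/2$. Conditional on this event, $\sigma_{ki}$ is uniform and independent of the algorithm's output. Given that output, each pair in the block is therefore undropped with probability at least $1/2$. By (9), the risk averaged over $\sigma$ and the sample is at least
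$$\frac p{n'N}\sum_{k,i}\frac12\cdot\frac12\cdot c\delta\ \ge\ c'\,\frac{n\sqrt K}S.$$
Some $\sigma$ attains this average. ∎

## Appendix D. Proofs of Lemmas 7 and 8

We use two standard facts.

- Any $m$ real polynomials of degree at most two in $k$ variables have at most $(C(1+m/k))^k$ sign patterns (Warren, 1968; Pollack and Roy, 1993).
- For $\epsilon\le1$, a normalized Gaussian map to $\mathbb R^k$ changes a fixed nonzero squared length by a factor outside $(e^{-\epsilon},e^\epsilon)$ with probability at most $2e^{-c\epsilon^2k}$.

**Proof of Lemma 7.** We have $H_0=0$. Put $\delta=2^{-i}$, and consider the functions in a ball of radius $2\delta$ with center $f_0$. For each pair $x$, make the queries "$f(x)>\tau$?" for
$$\tau\in\{f_0(x)-\delta,\ f_0(x),\ f_0(x)+\delta\}\cap[-1+\delta/2,\ 1-\delta/2].$$
An answer vector is *valid* for $f$ if it is correct whenever $|f(x)-\tau|\ge\delta/2$. Two functions in the ball with a common valid vector differ by at most $2\delta$. So all functions sharing a valid vector fit in a ball of radius $\delta$. It suffices to find a list of logarithmic size $Cm_i\log^2(2+m/m_i)$ containing a valid vector for each function.

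If $m_i=m$, list all vectors. If $m_i=nD$, count sign patterns: by (2), each query asks for the sign of
$$|p_u-p_v|^2-g(\theta+\gamma\tau)h_uh_v.\tag{10}$$

Suppose finally that $m_i=n4^i$. When $|f(x)-\tau|\ge\delta/2$, the ratio of the two terms in (10) lies outside $(e^{-\epsilon},e^\epsilon)$, where
$$\epsilon=\min\{1,\ \tfrac12\gamma\delta(\log g)'(b)\}\ge c\delta.$$
Project the $p_v$ to dimension $k=\lceil C\epsilon^{-2}\log(2+m/m_i)\rceil$, keeping the $h_v$ as separate variables. The expected number of required answers that change is at most $m_i$, so some projection changes at most $m_i$ of them.

The projected queries involve $n(k+1)$ variables. Their sign patterns thus have logarithmic count at most $Cm_i\log^2(2+m/m_i)$. The corrections can be chosen in at most $(3em/m_i)^{m_i}$ ways, which gives the required list.

The geometry enters only through $\epsilon$. In particular, the Euclidean constant is $O((\theta/\gamma)^2)$. ∎

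Summing the series in Lemma 7 shows that (5) holds on at most $m$ pairs with
$$\kappa=\min\{D,m/n\},\qquad A=Cn\log^2\big(2+m/(n\kappa)\big).\tag{11}$$
Indeed, $m_i=n\min\{4^i,\kappa\}$ and $\log(2+m/m_i)\le\log(2+m/(n\kappa))+2(J-i)_+$.

**Proof of Lemma 8.** Let $\Omega(r)=\sum_j\lambda_j\min\{r,2^{2-j}\}$, which is 1-Lipschitz. We have the identity
$$(P-P_S)\phi_f-P\Omega(\ell_f)=(P-P_S)\big(\phi_f-\tfrac12\Omega(\ell_f)\big)-\tfrac12(P+P_S)\Omega(\ell_f).$$
Symmetrization with an independent sample bounds the expected supremum by
$$\frac2S\,\mathbb E\sup_f\sum_{s=1}^S\Big[\epsilon_s\Psi_s(\ell_f(x_s))-\tfrac12\Omega(\ell_f(x_s))\Big].\tag{12}$$
Here the $\epsilon_s$ are independent uniform signs, and $\Psi_s(r)=y_sy^*(x_s)r-\Omega(r)/2$ is 2-Lipschitz and vanishes at zero.

Condition on the sample. Approximate $\ell_f$ using an optimal cover of radius $2^{-j}$, subtract $2^{-j}$, and take the positive part. This gives $\ell^{(j)}$ with
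$$\ell^{(0)}=0,\qquad 0\le\ell^{(j)}\le\ell_f\le\ell^{(j)}+2^{1-j}.$$
The increments $d_{js}=\Psi_s(\ell^{(j)}(x_s))-\Psi_s(\ell^{(j-1)}(x_s))$ sum over $j$ to $\Psi_s(\ell_f(x_s))$, uniformly in $f$. They satisfy $|d_{js}|\le2\min\{\ell_f(x_s),2^{2-j}\}$, and so
$$\tfrac12\Omega(\ell_f(x_s))\ge\sum_j\lambda_j2^{j-5}d_{js}^2.$$
For each $j$, the vector $(d_{js})_s$ takes at most $e^{2H_j}$ values.

For any set of at most $e^H$ vectors and any $\rho>0$,
$$\mathbb E\max_d\sum_s(\epsilon_sd_s-\rho d_s^2)\le\frac H{2\rho},$$
because each sum has exponential moment at most one at parameter $2\rho$. Hence (12) is at most
$$\frac{64}S\sum_j\frac{2^{-j}\,\mathbb EH_j}{\lambda_j}\le\frac{CA\sqrt\kappa}{\lambda S}\sum_j(1+|j-J|)^2\,2^{-\beta|j-J|/2}.$$
The last sum is bounded in terms of $\beta$. For (6), take $\beta=1$ and use $\Omega(r)\le\lambda r$. ∎

## Appendix E. Proof of Theorem 2

**Part (i).** For $\delta>0$, put $z=P\min\{\ell_f,\delta\}/\delta$. If $q<\infty$, the noise condition gives $\mathcal E(f)/\delta\ge\tau(z-(\tau/\xi)^q)$. Choosing $\tau=\xi(z/2)^{1/q}$ yields
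$$P\min\{\ell_f,\delta\}\le C\delta^{1-\beta}\mathcal E(f)^\beta.$$
For $q=\infty$ this is immediate from $|\eta|\ge\xi$.

Apply (11) with $m=\min\{S,n^2\}$, so that $\kappa=K$ and $A=CnL^2$. The sum subtracted in Lemma 8 is then at most $C\lambda K^{-(1-\beta)/2}\mathcal E(f)^\beta$.

A CERM has $P_S\phi_{\hat f}\le0$. Put $X=\sqrt K\,\mathbb E\mathcal E(\hat f)$ and $r=(nKL^2/S)^{1/(2-\beta)}$. Lemma 8 and Jensen's inequality give
$$X\le C\lambda X^\beta+Cr^{2-\beta}/\lambda.$$
We have $r\le C$, because $S/(nK)\ge1$ and $L\le\log(2+S/(nK))$. We may therefore take $\lambda=cr^{1-\beta}\le1$ with $c$ small. Then $X\le\frac12\max\{X,r\}+Cr$, so $X\le Cr$. This proves (i).

**Part (ii).** Let $n'=\lfloor n/4\rfloor$ and $N=\lfloor c_1K\rfloor\ge1$. Take a complete bipartite graph with parts of sizes $n'$ and $N$. Give each of its $m=n'N$ pairs probability $k/S$ and conditional label mean $-\xi'$, where $\xi'=1/(20\sqrt k)$. Put the remaining probability on a separate noiseless similar pair.

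If $q<\infty$, choose $k$ so that $mk/S=(\xi'/\xi)^q$. If $q=\infty$, choose it so that $\xi'=\xi$. By taking $c_1$ small, and using the hypothesis on $\xi$ when $q=\infty$, we ensure that $mk/S\le1$ and that $k$ exceeds any required constant. A constant embedding is Bayes optimal, so $P\in\mathcal P_{q,\xi}$.

Let $Z_x$ be the sum of the observed labels on a bipartite pair $x$. Its variance $v$ lies in $[k/2,k]$, and its fourth central moment is at most $3v^2+4v\le11v^2$. Hölder's inequality gives $\mathbb E|Z_x-\mathbb EZ_x|\ge\sqrt{v/11}\ge\sqrt k/5$. Hence
$$\mathbb E(Z_x)_+\ge\sqrt k/10-\xi'k=\sqrt k/20.$$

We now build a competitor to the CERM. Assign $\mathbf e_i$ to right vertex $i$. Assign to left vertex $u$ a unit vector in $\mathbb R^{N+1}$ whose $i$th coordinate is $-N^{-1/2}\mathbf 1[Z_{ui}>0]$ for $i\le N$. Put the other vertices at the origin, scale by $\sqrt{g(a)/2}$, and apply (H). On the bipartite pairs,
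$$g(d)=g(a)\big(1+N^{-1/2}\mathbf 1[Z_x>0]\big).$$
Thus $\ell=0$ where $Z_x\le0$. Since $\log g$ is concave and $\gamma(\log g)'(a)\le C$, we also have $\ell\ge c/\sqrt N$ where $Z_x>0$. Every CERM does at least as well on the sample, so
$$\mathbb E[-P_S\phi_{\hat f}]\ge c\,n\sqrt{Nk}/S.$$

The support has at most $nN$ pairs. By (6), (11) and $P\phi_{\hat f}\ge0$,
$$\mathbb E[-P_S\phi_{\hat f}]\le\lambda\,\mathbb EP\ell_{\hat f}+\frac{Cn\sqrt N}{\lambda S}.$$
The constants in these two bounds do not depend on $q,\xi,c_1$. Take $\lambda=C_1/\sqrt k\le1$, with $C_1$ large enough that the last term is at most half the lower bound. Then $\mathbb EP\ell_{\hat f}\ge cnk\sqrt N/S$, and
$$\mathbb E\mathcal E(\hat f)\ge\xi'\,\mathbb EP\ell_{\hat f}\ge c\,n\sqrt{Nk}/S.$$
Finally, $\sqrt k$ has order $(S/(nN))^{1/(q+2)}$, and $1-1/(q+2)=1/(2-\beta)$. The last bound therefore has order $r_\beta$. ∎

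## Appendix F. Proof of Theorem 3

**Lower bounds.** The basic bound $cn/S$ in Appendix C applies to every predictor. It covers the Euclidean case and the case of bounded $K'$.

In the remaining hyperbolic case, repeat Appendix C with $N=\lfloor c_1K'\rfloor$. Only (9) needs a new proof. Since $(\log g)'\ge1$, for any threshold $\hat\theta$ and any pair with $\ell\le1$,
$$g(d)\le g(\hat\theta)e^{-\gamma(1-\ell)}\ \text{ on cables},\qquad g(d)\ge g(\hat\theta)e^{\gamma(1-\ell)}\ \text{ on struts}.$$
Assumption A gives $e^{2\gamma}\le5/4$. Hence (4) holds with $Q=e^\gamma g(d)/g(\hat\theta)$ and $\Lambda'=e^{2\gamma}$.

From $g(r)=e^r(1-e^{-r})^2$ we obtain
$$\Lambda'\ge\Lambda(1-e^{-a})^2\ge\Lambda-3e^{-\theta}.$$
For small $c_1$, the bound $N\le c_1e^{2\theta}$ gives $\delta\ge6e^{-\theta}$. Thus $\Lambda'-1-t\ge\delta/2$, and Lemma 5 proves (9).

**Upper bounds.** On all pairs, Lemma 7 gives
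$$H_j\le Cn4^j\log^2n.\tag{13}$$
So for $\delta\le1/2$ there is a $\delta$-net $\mathcal F_0\subset\mathcal F$ of logarithmic size at most $Cn\delta^{-2}\log^2n$. Fix an embedding for each member. For each admissible $P$, one of these embeddings puts all pairs in the support with $y^*=-1$ at distance at most $r_1$, and all those with $y^*=+1$ at distance at least $r_2$, where
$$r_1=\theta-(1-\delta)\gamma,\qquad r_2=\theta+(1-\delta)\gamma.$$

We transform the net into a finite class containing a Bayes function and minimize the empirical risk over it. If this class satisfies (5), then (6) with $\lambda=\xi/2$ bounds the expected excess risk by $CA\sqrt\kappa/S$.

In the Euclidean case, take $\delta=1/2$ and double both the embeddings and the threshold. The resulting class contains a Bayes function. Its cardinality gives (5) with $\kappa=1$ and $A=Cn\log^2n$.

In the hyperbolic case, Theorem 2(i) suffices if $K\le e^{2\theta}$. Otherwise take $\delta=e^{-b}/2$. For $s>1$, use the half-space map
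$$(p_1,\dots,p_{D-1},h)\mapsto\big(p_1,\dots,p_{D-1},\ h\sqrt{1-1/s},\ h/\sqrt s\big)\in\mathbb H^{D+1}.$$
By (2), it changes each distance $r$ to the distance $r'$ with $g(r')=s\,g(r)$. As $s\to\infty$,
$$r_2'-r_1'\to\int_{r_1}^{r_2}\coth(r/2)\,dr\ge2\gamma(1-\delta)(1+4\delta)>2\gamma.$$
Fix $s$ large, and use the threshold $(r_1'+r_2')/2$. The transformed class contains a Bayes function.

This class satisfies (13), whose hyperbolic constant is independent of the threshold, radius and dimension. Its logarithmic size is also at most $Cne^{2\theta}\log^2n$. Therefore (5) holds with $\kappa=e^{2\theta}$ and $A=Cn\log^2n$, and the expected excess risk is at most $Cne^\theta\log^2n/S$. ∎
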